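# The Price of Silence: Sharp Guarantees for Multiagent Systems Under Adaptive Communication Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that executes a joint policy over an unreliable channel must act on outdated information whenever messages are lost. Karabag, Neary, and Topcu bounded the resulting loss in reach-avoid probability using the total correlation $C$ of the policy. For independent dropouts of rate $q$, their horizon-free bound on the loss is $\sqrt{1-e^{-qC}}$. We determine the best possible guarantee. Suppose that, with full communication, the policy succeeds with probability $v$ and its successful paths take $m$ steps on average. Let $u\le v$ be the probability whose binary relative entropy satisfies $\mathrm{kl}(v\|u)=C$. First, we prove that under dropouts the team succeeds with probability at least
$$\big((1-q)v^{1/m}+q\,u^{1/m}\big)^m\ \ge\ v^{1-q}u^q .$$
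The loss is thus at most $q\big(C+\sqrt{2v(1-v)C}\big)$, which is linear in $q$ at every horizon. Next, we show that the guarantee holds against a jammer that observes the team, and that $C$ can be replaced by a smaller quantity that discounts old dependencies. Finally, we show that the bound cannot be improved for any $v$, $C$, $q$, and integer $m$. Its horizon-free form cannot be improved even by changing how the agents act during outages.

## 1 Introduction

A joint policy tells each member of a team how to act given the states of all members. Executing it takes communication, and communication can fail. Failures are often related to what the team is doing: a robot drives behind a hill, or a jammer waits until two robots approach the same passage.

Karabag, Neary, and Topcu [1] proposed *imaginary play* for such situations, in which disconnected agents simulate their teammates. Let $v$, $C$, and $l$ be the reach-avoid probability, total correlation, and expected path length of a policy under full communication. Their three theorems [1, §7] give the following lower bounds on the success probability:

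$$v-\sqrt{1-e^{-C}}\qquad\text{(permanent loss at a history-dependent time)},\tag{1}$$

$$\max\big\{v-\sqrt{1-e^{-C}},\ v(1-p)^{l/v}\big\}\qquad\text{(permanent loss at rate }p),\tag{2}$$

$$\max\big\{v-\sqrt{1-e^{-qC}},\ v(1-q)^{l/v}\big\}\qquad\text{(independent dropouts of rate }q).\tag{3}$$

For small $q$, the loss allowed by (3) is of order either $\sqrt{qC}$ or $ql$. None of the three bounds covers failures that are both intermittent and history-dependent. We strengthen these results in three ways.

*(1) Adaptive Channels and Discounted Total Correlation.* We allow the failure probability at each step to depend on the entire history, including the current joint state, provided it is at most $q$. We show that the effect of such a channel is controlled by a quantity $C(q)\le C$, in which dependence on information that is $k$ steps old has weight $q^k$.

*(2) A Guarantee that is Linear in the Dropout Rate.* We prove a power-mean lower bound that dominates both terms of (3). It limits the loss to $q\big(C+\sqrt{2v(1-v)C}\big)$ regardless of the horizon. The case $q=1$ strengthens (1) and (2).

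*(3) Matching Examples.* We construct two-agent games that come arbitrarily close to the bound. They also show that imaginary play has the best horizon-free guarantee among all rules for acting during outages.

**Outline.** §2 reviews related work and §3 fixes notation. §4 describes the channel model and the problem, and §5 computes the law of imaginary play. §6 defines $C(q)$. The main results are in §7, followed by a consequence for synthesis in §8 and a numerical comparison in §9. All proofs are in the supplementary material.

## 2 Related Work

The game model, imaginary play, and the use of total correlation [5] to analyze it are due to [1]. That paper bounds the Kullback-Leibler (KL) divergence between path distributions and then applies the Bretagnolle-Huber inequality [4]. Chen et al. [2] obtain a bound of the same form for privatized messages. Soudijani and Dimitrova [3] do so for teams in which only some agents may communicate at a time. These two papers treat different channels and do not sharpen (3).

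The Bretagnolle-Huber step can be tightened by inverting the binary relative entropy, as is standard in PAC-Bayesian analysis [7]. We use this inversion too. Applied to the divergence bound of [1], however, it still gives a loss of order $\sqrt q$ when $v<1$. We obtain the linear rate by working with the likelihood ratio on successful paths. The change of measure in our proof is an instance of the Gibbs variational principle [8].

Sudhakara et al. [9] and Kartik et al. [10] optimize communication and control strategies, the latter against an adversary. We instead bound the performance of a given policy. Information-theoretic measures of the one-step cost of decentralization appear in [11, 12].

Work on the age of information measures staleness by mutual information and conditional entropy [13, 14]. Our split of $C$ by age is a chain-rule decomposition of the kind used there. What we add is that it controls a multiagent execution even when the update times depend on the process.

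## 3 Preliminaries

We use the model of [1]. Each of $N$ agents is a finite Markov decision process with a fixed initial state and transition function $\mathcal T^i$. Transitions are independent across agents, so the joint transition function is $\mathcal T=\prod_i\mathcal T^i$. A stationary joint policy $\pi$ assigns a distribution $\pi(s)$ over joint actions to each joint state $s$.

Write $X_t=(S_t,A_t)$ for the joint state and action at time $t$, and $X^i_t=(S^i_t,A^i_t)$ for those of agent $i$. Let $X_{<t}=(X_0,\dots,X_{t-1})$. The law of $X$ under full communication is $P$. All entropies $H$ and mutual informations $I$ are computed under $P$, with natural logarithms [6]. The *total correlation* of $\pi$ is
$$C=\lim_{n\to\infty}\Big[\sum_{i}H(X^i_{<n})-H(X_{<n})\Big]\in[0,\infty].$$

The team succeeds if it reaches a target set $\mathcal S_T$ before a disjoint set $\mathcal S_A$. Let $\mathcal S_D\supseteq\mathcal S_A$ consist of the states from which $\pi$ succeeds with probability zero. Let $\tau$ be the first time at which $S_t\in\mathcal S_T\cup\mathcal S_D$. Since the chain is finite, $\tau$ has a geometric tail under $P$. Put
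$$G=\{S_\tau\in\mathcal S_T\},\qquad v=P(G),\qquad m=\mathbb E[\tau\mid G],\qquad l=\mathbb E[\tau+1].$$
We exclude the trivial cases in which $v=0$ or the team starts in $\mathcal S_T$. Then $1\le m\le l/v-1$.

The binary relative entropy is $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Its lower inverse is
$$u(v,c)=\min\{w\in[0,v]:\mathrm{kl}(v\|w)\le c\}.$$
For finite $c$, we have $u(v,c)>0$ and $\mathrm{kl}(v\|u(v,c))=c$. Also, $u(v,\infty)=0$.

## 4 Planning over an Adaptive Channel

Let $\lambda_t=1$ if communication is available at time $t$, and $\lambda_t=0$ otherwise. A *channel* is a sequence of functions $f_t$ with values in $[0,1]$. Once $S_t$ is realized, the channel uses fresh randomness to set $\lambda_t=0$ with probability
$$f_t=f_t(X_{<t},S_t,\lambda_{<t}).$$
The channel thus sees the true history, but not the agents' private simulations. It is *$q$-bounded* if $f_t\le q$ always.

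Independent dropouts are the case $f_t\equiv q$. Other $q$-bounded channels include position-dependent failures and a jammer that chooses when to attack, each attack succeeding with probability at most $q$. Every channel is $1$-bounded, including those in (1) and (2).

**Problem statement.** Find the largest success probability that can be guaranteed on all $q$-bounded channels, given $v$, $C$, and possibly $m$.

**An illustrative example.** A scout observes a fair bit at time $1$ and keeps it in its state. A follower must name the bit at time $k+1$. The policy that copies the bit has $v=1$ and $C=\log 2$. Under independent dropouts, the follower has to guess only if $k+1$ consecutive messages are lost, so the true loss is $q^{k+1}/2$. The loss allowed by (3) is at least of order $q$ for every $k$. Our results bound it by $q^{k+1}\log2$.

## 5 Policy Execution During Outages

We recall imaginary play [1, Algorithm 2]. When $\lambda_t=1$, the agents pool their states and draw $A_t\sim\pi(S_t)$. Each agent then resets its imagined copy of the team to $X_t$.

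When $\lambda_t=0$, each agent advances its imagined teammates with their transition functions, or places them at their initial states if $t=0$. It draws a joint action from $\pi$ at the state formed by its own true state and the imagined ones. It executes its own component and assigns the rest to the imagined teammates. Different agents use independent randomness. We write $v^{int}$ for the success probability of the true team.

Let $Y^i_t=(X^i_{<t},S^i_t)$ be the local history of agent $i$. For $0\le s\le t$, define
$$\mu^i_{s,t}(a)=P(A^i_t=a\mid X_{<s},Y^i_t).$$
Set $\sigma_0=0$. Set $\sigma_{t+1}=t+1$ if $\lambda_t=1$, and $\sigma_{t+1}=\sigma_t$ otherwise. An outage that includes time $t$ therefore began at time $\sigma_t$. Finally, let
$$\nu_t(a)=\prod_{i}\mu^i_{\sigma_t,t}(a^i),\qquad r_t=\frac{\nu_t(A_t)}{\pi(S_t,A_t)}.$$
Neither $\nu_t$ nor $r_t$ depends on $\lambda_t$. Lemma 1 says that a failure at time $t$ replaces $\pi(S_t)$ with $\nu_t$.

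**Lemma 1.** *Let $(x_{<n},s_n)$ be a history of positive probability under $P$. Under imaginary play on the channel $f$, this history and the availability sequence $\lambda_{<n}$ occur with probability*
$$P(x_{<n},s_n)\prod_{t<n}(1-f_t)^{\lambda_t}(f_t\,r_t)^{1-\lambda_t}.$$

## 6 Measuring the Age of the Dependencies Between the Agents

In the example of §4, the total correlation does not change with $k$, although the policy becomes more robust as $k$ grows. We therefore sort dependencies by age. Define
$$\gamma_{t,0}=\sum_iH(A^i_t\mid X_{<t},S^i_t)-H(A_t\mid S_t),$$
$$\gamma_{t,k}=\sum_iI(A^i_t;X_{t-k}\mid X_{<t-k},Y^i_t),\qquad 1\le k\le t.$$
The first quantity measures dependence on the teammates' current states and actions. The second measures dependence on information that appeared $k$ steps earlier. The *discounted total correlation* is
$$C(q)=\sum_{t\ge0}\sum_{k=0}^tq^k\gamma_{t,k},$$
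where $0^0=1$. In the example, $C(q)=q^k\log2$.

**Lemma 2.** *Every $\gamma_{t,k}$ is nonnegative, and $C(1)=C$. Hence $C(q)\le C$ for all $q\in[0,1]$.*

## 7 Sharp Performance Guarantees Under Communication Loss

**On the cost of stale information.** For a channel $g$, let $P_g$ be the following law of $(X,\lambda)$. The path $X$ has law $P$, and
$$\lambda_t=\mathbf 1\{U_t>g_t(X_{<t},S_t,\lambda_{<t})\},$$
where $U=(U_t)$ are independent uniform variables on $[0,1]$, independent of $X$. Under $P_g$, the channel watches a fully communicating team without affecting it.

An adaptive channel can try to prolong exactly those outages in which the agents' predictions have become poor. Lemma 3 shows that, in expected divergence, it does no more harm than independent dropouts.

**Lemma 3.** *For every $q$-bounded channel $g$,*
$$\mathbb E_g\sum_{t\ge0}KL\big(\pi(S_t)\,\|\,\nu_t\big)\le C(q),\tag{4}$$
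*with equality if $g_t\equiv q$. Moreover, the path distribution $\Gamma^{int}$ of imaginary play on $g$ satisfies $KL(P\|\Gamma^{int})\le q\,C(q)$.*

The second statement contains the three divergence lemmas of [1, §7]. By itself it can give only $v^{int}\ge u(v,qC(q))$. For fixed $v<1$ and $0<c<\infty$, the difference $v-u(v,qc)$ is asymptotic to $\sqrt{2v(1-v)qc}$ as $q\to0$. To get past this rate we use (4) directly.

**On the reach-avoid probability.** Define
$$B(v,c,m,q)=\Big((1-q)\,v^{1/m}+q\,u(v,c)^{1/m}\Big)^m.$$
This is a weighted power mean of $v$ and $u(v,c)$. It is nonincreasing in $c$ and $m$, and it tends to $v^{1-q}u(v,c)^q$ as $m\to\infty$. The following is our main result.

**Theorem 1.** *For every game, stationary joint policy, and $q$-bounded channel,*
$$v^{int}\ \ge\ B\big(v,C(q),m,q\big)\ \ge\ B(v,C,m,q).$$

Corollary 1 compares this bound with (3) and gives an explicit form.

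**Corollary 1.** *Let the channel be $q$-bounded, let $C(q)\le c<\infty$, and write $B=B(v,c,m,q)$. Then*
$$B\ge v^{1-q}u(v,c)^q\ge u(v,qc)\ge v-\sqrt{1-e^{-qc}},$$
$$B\ge v(1-q)^m\ge v(1-q)^{l/v}.$$
*The first inequality in each line is strict if $0<q<1$ and $c>0$. Furthermore,*
$$v-v^{int}\le q\Big(c+\sqrt{2v(1-v)c}\Big).\tag{5}$$

The case $q=1$ strengthens (1) and (2). It also removes the assumption in (1) that communication never returns.

**Corollary 2.** *On every channel, $v^{int}\ge u(v,C)\ge v-\sqrt{1-e^{-C}}$. If communication fails permanently with probability $p$ at each step, then $v^{int}\ge\max\{u(v,C),\,v(1-p)^m\}$.*

**On the optimality of the guarantee.** A *fallback rule* is a way of executing $\pi$ that draws $A_t\sim\pi(S_t)$ afresh whenever $\lambda_t=1$. When $\lambda_t=0$, agent $i$ may choose its action as any function of $X_{<t}$, $S^i_t$, $\lambda_{\le t}$, and an independent random seed shared by the team. Imaginary play is one such rule.

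**Theorem 2.** *Let $v\in(0,1]$, $c\in(0,\infty)$, and $\varepsilon>0$, and let $m\ge1$ be an integer. There are two games, each with two agents and a stationary policy of reach-avoid probability $v$ and total correlation at most $c$, for which the following hold under independent dropouts of every rate $q\in[0,1]$.*

*(a) In the first game, $\tau=m$ on $G$, and $v^{int}\le B(v,c,m,q)+\varepsilon$.*

*(b) In the second game, $\tau=m+1$ on $G$, and every fallback rule succeeds with probability at most $B(v,c,m,q)+\varepsilon$.*

Together, the two theorems determine the worst case when the horizon is unrestricted.

**Corollary 3.** *Fix $v\in(0,1]$, $c\in(0,\infty)$, and $q\in[0,1]$. Over all games and policies with reach-avoid probability $v$ and $C\le c$, and all $q$-bounded channels,*
$$\inf v^{int}=v^{1-q}u(v,c)^q.$$
*The infimum is unchanged if the best fallback rule is used in each instance. The worst-case loss lies between $0.3\Delta$ and $\Delta$, where $\Delta=\min\big\{v,\ q\big(c+\sqrt{2v(1-v)c}\big)\big\}$.*

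These results change the channel quality that a designer must provide. To keep the loss below a small $\varepsilon$ for fixed $C$ and all horizons, (3) requires a dropout rate of order $\varepsilon^2$. A rate of order $\varepsilon$ is in fact sufficient, and in the worst case necessary.

## 8 Consequences for Joint Policy Synthesis

The synthesis method of [1, §8] first sends the team to an absorbing state once the task is decided. It then maximizes $v-\delta l-\beta\bar C$, where $\bar C$ is an upper bound on the total correlation in the preprocessed game. Our lower bounds on $v^{int}$ remain valid with $\bar C$ in place of $C$; see Appendix B.

That objective was introduced as a proxy for (2). Proposition 1 shows that, up to an increasing affine map, it is itself a guarantee.

**Proposition 1.** *Let $q,\omega>0$, $\delta\ge0$, and $\beta=2\omega q(1+\omega)/(2\omega+q)$. On every $q$-bounded channel,*
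$$1-v^{int}\le\Big(1+\frac q{2\omega}\Big)\Big(1-\big(v-\delta l-\beta\bar C\big)\Big).$$

As $\omega$ ranges over $(0,\infty)$, so does $\beta$. The proposition therefore applies to every choice of weights in the existing algorithm.

## 9 Numerical Comparison

For its two-agent navigation policy, [1] reports $v\approx0.96$ and a total correlation value of $2.44$, which give $u\approx0.0663$. Each robot needs at least five moves, so $l/v\ge6$. The table evaluates (3) at $l/v=6$, its most favorable value, and our bound at $m=\infty$, its least favorable value. We ran no new simulations.

| $q$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 | 1 |
|---|---|---|---|---|---|---|
| Bound (3) | 0.904 | 0.706 | 0.510 | 0.284 | 0.120 | 0.005 |
| $v^{1-q}u^q$ | 0.935 | 0.840 | 0.735 | 0.492 | 0.252 | 0.066 |

The success rate measured in [1] stays near $0.96$ for all $q$, so both rows are conservative on this instance. By Theorem 2, closing this gap requires information beyond $v$, $C$, and $m$.

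## 10 Conclusions

We have determined what total correlation guarantees under intermittent communication. The answer is a power mean of $v$ and $u(v,C)$, and it is the same for independent and adaptive failures. Sharpness is proved for integer $m$ and for unrestricted horizons; we do not claim it for the permanent-loss bound in Corollary 2. Natural next steps are to treat failures of individual links and to optimize $C(q)$ directly during synthesis.

# Supplementary Material

## A Proofs of the Results

**Notation and integrability.** Under any $P_g$, let $\mathcal F_t$ be generated by $(X_{<t},S_t,U)$. Given $\mathcal F_t$, the action $A_t$ has law $\pi(S_t)$. The variables $\lambda_{\le t}$, $\nu_t$, and $\mathbf 1\{t<\tau\}$ are $\mathcal F_t$-measurable, and $r_t$ is $\mathcal F_{t+1}$-measurable. Therefore
$$\mathbb E_g[r_t\mid\mathcal F_t]\le1,\qquad \mathbb E_g[-\log r_t\mid\mathcal F_t]=KL(\pi(S_t)\|\nu_t).\tag{6}$$

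Let $\eta$ be the smallest positive initial or transition probability of the finite chain $(X_t)$. The realized history through time $t$ has probability at least $\eta^{t+1}$. Hence $\mu^i_{s,t}(A^i_t)\ge\eta^{t+1}$ and $\pi(S_t,A_t)\ge\eta$, which gives $|\log r_t|\le N(t+1)\log(1/\eta)$ almost surely. Since $\mathbb E[\tau^2]<\infty$,
$$\mathbb E_g\sum_{t<\tau}|\log r_t|<\infty.\tag{7}$$

**Proof of Lemma 1.** The required probability is a sum over the imagined states and actions. The channel factors $(1-f_t)^{\lambda_t}f_t^{1-\lambda_t}$ do not involve these variables, so they come out of the sum. What remains is the probability of $(x_{<n},s_n)$ under the fixed schedule $\lambda_{<n}$. We compute it in time order, reading transition factors at $t=0$ as $1$.

A step with $\lambda_t=1$ contributes $\mathcal T(x_{t-1},s_t)\pi(s_t,a_t)$.

Consider a maximal block $\{b,\dots,e\}$ of failures in $\{0,\dots,n-1\}$. During this block, each agent and its imagined teammates evolve as a copy of the full-communication chain. The copy continues from $x_{b-1}$, or starts from the initial state if $b=0$. The $N$ copies are independent, because both the true transitions and the private draws are independent. By the Markov property and the chain rule, the block contributes
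$$\prod_iP(x^i_b,\dots,x^i_e\mid x_{<b})=\prod_i\prod_{t=b}^e\mathcal T^i(x^i_{t-1},s^i_t)\,\mu^i_{b,t}(a^i_t)=\prod_{t=b}^e\mathcal T(x_{t-1},s_t)\,\nu_t(a_t).$$
The last equality uses $\sigma_t=b$ throughout the block.

The final state contributes $\mathcal T(x_{n-1},s_n)$. The product of all contributions is $P(x_{<n},s_n)\prod_{t<n}r_t^{1-\lambda_t}$. ∎

**Proof of Lemma 2.** For $k\ge1$, $\gamma_{t,k}$ is a sum of conditional mutual informations and is thus nonnegative. For $k=0$, we use that conditioning reduces entropy, that $\pi$ is stationary, and that entropy is subadditive:
$$\gamma_{t,0}\ge\sum_iH(A^i_t\mid X_{<t},S_t)-H(A_t\mid X_{<t},S_t)\ge0.$$

The chain rule gives
$$H(X^i_{<n})=\sum_{t<n}\big[H(S^i_t\mid X^i_{<t})+H(A^i_t\mid Y^i_t)\big],$$
$$H(X_{<n})=\sum_{t<n}\big[H(S_t\mid X_{<t})+H(A_t\mid S_t)\big].$$
By transition independence, $H(S_t\mid X_{<t})=\sum_iH(S^i_t\mid X^i_{<t})$. The state terms therefore cancel, leaving
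$$C=\sum_{t\ge0}\Big[\sum_iH(A^i_t\mid Y^i_t)-H(A_t\mid S_t)\Big].$$
The sum $\sum_{k=1}^t\gamma_{t,k}$ telescopes to $\sum_i\big[H(A^i_t\mid Y^i_t)-H(A^i_t\mid X_{<t},S^i_t)\big]$. Adding $\gamma_{t,0}$ gives the $t$-th term of $C$. ∎

**Proof of Lemma 3.** Fix $t$ and $i$, and abbreviate $\mu_s=\mu^i_{s,t}$. For $0\le s\le t$, define the finite number
$$d^i_s=\mathbb E_g\log\frac{\mu_s(A^i_t)}{\mu_{\sigma_s}(A^i_t)}.$$
Since $\sigma_0=0$, we have $d^i_0=0$.

Let $s<t$, and let $\mathcal H$ be generated by $(X_{<s+1},Y^i_t,U)$. As $U$ is independent of $X$, the conditional law of $A^i_t$ given $\mathcal H$ is $\mu_{s+1}$. The channel does not see the future, so $\lambda_0,\dots,\lambda_s$ are $\mathcal H$-measurable. Hence $\mu_{\sigma_s}$ and $\mu_{\sigma_{s+1}}$ are $\mathcal H$-measurable too. Conditioning on $\mathcal H$ gives
$$d^i_{s+1}=\mathbb E_g\,KL(\mu_{s+1}\|\mu_{\sigma_{s+1}})=\mathbb E_g\big[(1-\lambda_s)\,KL(\mu_{s+1}\|\mu_{\sigma_s})\big],$$
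because $\sigma_{s+1}$ equals $s+1$ when $\lambda_s=1$ and $\sigma_s$ otherwise.

The last divergence is a nonnegative function of $(X,\lambda_{<s})$. Given these variables, $\lambda_s=0$ has probability $g_s\le q$. Consequently,
$$d^i_{s+1}\le q\,\mathbb E_g\,KL(\mu_{s+1}\|\mu_{\sigma_s})=q\,\mathbb E_g\log\frac{\mu_{s+1}(A^i_t)}{\mu_{\sigma_s}(A^i_t)}=q\big(I(A^i_t;X_s\mid X_{<s},Y^i_t)+d^i_s\big).$$
The first equality again conditions on $\mathcal H$. The second inserts $\mu_s(A^i_t)$ into the ratio. Iterating over $s$ and summing over $i$ yields $\sum_id^i_t\le\sum_{k=1}^tq^k\gamma_{t,k}$.

By (6),
$$\mathbb E_g\,KL(\pi(S_t)\|\nu_t)=\mathbb E_g\log\frac{\pi(S_t,A_t)}{\prod_i\mu^i_{t,t}(A^i_t)}+\sum_id^i_t\le\gamma_{t,0}+\sum_{k=1}^tq^k\gamma_{t,k}.$$
Summing over $t$ proves (4). If $g_t\equiv q$, every inequality above is an equality.

For the second statement, compare the laws of $(X_{<n},S_n,\lambda_{<n})$ under $P_g$ and under imaginary play. By Lemma 1 and (6), their divergence is
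$$\sum_{t<n}\mathbb E_g[-(1-\lambda_t)\log r_t]=\sum_{t<n}\mathbb E_g\big[g_t\,KL(\pi(S_t)\|\nu_t)\big]\le q\,C(q).$$
Discarding $\lambda_{<n}$ cannot increase the divergence. Letting $n\to\infty$ completes the proof. ∎

**Proof of Theorem 1.** The second inequality follows from Lemma 2. For the first, put
$$c=C(q),\qquad u=u(v,c),\qquad\rho=(u/v)^{1/m}\in[0,1].$$
We must show that $v^{int}\ge v(1-q+q\rho)^m$. This is immediate if $q=0$, or if $q=1$ and $\rho=0$, so we exclude these cases.

*Step 1: Changing the channel.* Let $f$ be the given channel, and define
$$\tilde q=\frac{q\rho}{1-q+q\rho}\le q,\qquad\theta_t=\frac{f_t}{q}\in[0,1],\qquad g_t=\tilde q\,\theta_t.$$
The channel $g$ is $q$-bounded, and $g=f$ if $q=1$. Under $P_g$, let
$$W=\prod_{t<\tau:\ \lambda_t=1}\frac{1-f_t}{1-g_t}\ \prod_{t<\tau:\ \lambda_t=0}\frac{f_t\,r_t}{g_t}.$$
Almost surely, each factor of the first product lies in $[1-q,1]$ if $q<1$, and equals $1$ if $q=1$. The second product is almost surely empty if $\tilde q=0$; otherwise $f_t/g_t=q/\tilde q$ in each factor. Together with (7), this shows that the absolute values of the terms of $\log W$ have an integrable sum. We may thus exchange sums and expectations below.

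Sum Lemma 1 over the disjoint successful histories $(x_{<\tau},s_\tau,\lambda_{<\tau})$ that have positive $P_g$-probability. Jensen's inequality then gives
$$v^{int}\ge\mathbb E_g[W\mathbf 1_G]\ge v\exp\mathbb E_g[\log W\mid G].\tag{8}$$

*Step 2: Averaging over the failures.* The variables $\mathbf 1_G$, $\tau$, $r_t$, $f_t$, and $g_t$ are functions of $(X,\lambda_{<t})$. Conditioning the $t$-th term of $\log W$ on $(X,\lambda_{<t})$, we get
$$\mathbb E_g[\mathbf 1_G\log W]=\mathbb E_g\Big[\mathbf 1_G\sum_{t<\tau}\big(g_t\log r_t-\mathrm{kl}(g_t\|f_t)\big)\Big].$$
Joint convexity and $\mathrm{kl}(0\|0)=0$ give $\mathrm{kl}(g_t\|f_t)\le\theta_t\,\mathrm{kl}(\tilde q\|q)\le\mathrm{kl}(\tilde q\|q)$. With
$$Z=\prod_{t<\tau}r_t^{\theta_t},$$
we conclude that
$$\mathbb E_g[\log W\mid G]\ge\tilde q\,\mathbb E_g[\log Z\mid G]-m\,\mathrm{kl}(\tilde q\|q).\tag{9}$$
If $\rho=0$, then $\tilde q=0$, and (8) and (9) give $v^{int}\ge v(1-q)^m$, as required. From now on assume $\rho>0$, so that $c<\infty$.

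*Step 3: Bounding $Z$ on successful paths.* The exponent $\theta_t\in[0,1]$ is $\mathcal F_t$-measurable. By (6) and concavity, $\mathbb E_g[r_t^{\theta_t}\mid\mathcal F_t]\le1$. The products $\prod_{t<n\wedge\tau}r_t^{\theta_t}$ therefore form a nonnegative supermartingale, and Fatou's lemma gives $\mathbb E_gZ\le1$. By (6), (7), and Lemma 3,
$$\mathbb E_g[-\log Z]=\mathbb E_g\sum_{t<\tau}\theta_t\,KL(\pi(S_t)\|\nu_t)\le c.$$

Define
$$w=v\exp\mathbb E_g[\log Z\mid G],\qquad w'=(1-v)\exp\mathbb E_g[\log Z\mid G^c].$$
If $v=1$, set $w'=0$ and omit its term below. By Jensen's inequality, $w+w'\le\mathbb E_gZ\le1$. Therefore
$$c\ge\mathbb E_g[-\log Z]=v\log\frac vw+(1-v)\log\frac{1-v}{w'}\ge\mathrm{kl}(v\|w).$$
It follows that $w\ge u$, that is,
$$\mathbb E_g[\log Z\mid G]\ge m\log\rho.\tag{10}$$

*Step 4: Combining the estimates.* The definition of $\tilde q$ gives $\mathrm{kl}(\tilde q\|q)=\tilde q\log\rho-\log(1-q+q\rho)$. Substituting this and (10) into (9), we obtain
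$$\mathbb E_g[\log W\mid G]\ge m\log(1-q+q\rho).$$
The theorem now follows from (8). ∎

**Proof of Corollary 1.** Write $u=u(v,c)$ and $x=\log(v/u)$. The weighted arithmetic-geometric mean inequality gives $B\ge v^{1-q}u^q=ve^{-qx}$. It is strict if $0<q<1$ and $u<v$. Dropping the term $qu^{1/m}$ gives $B\ge v(1-q)^m$, strictly if $q>0$. Since $m\le l/v$, the second line follows.

Let $\varphi(y)=\mathrm{kl}(v\|ve^{-y})$ for $y\ge0$. If $v=1$, then $\varphi(y)=y$. If $v<1$, then $\varphi(0)=\varphi'(0)=0$ and, with $z=ve^{-y}$,
$$0\le\varphi''(y)=\frac{(1-v)z}{(1-z)^2}\le\frac v{1-v}.\tag{11}$$
In both cases $\varphi$ is convex and vanishes at $0$. Hence $\varphi(qx)\le q\varphi(x)=qc$, which gives $ve^{-qx}\ge u(v,qc)$. The Bretagnolle-Huber inequality [4] states, for Bernoulli distributions, that $|a-b|\le\sqrt{1-e^{-\mathrm{kl}(a\|b)}}$. This completes the first line.

By Theorem 1, $v-v^{int}\le v(1-e^{-qx})\le qvx$. To prove (5), it remains to show that
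$$vx\le c+\sqrt{2v(1-v)c}.\tag{12}$$
This is an equality when $v=1$. For $v<1$, let $h(z)=(1-v)\log\frac{1-z}{1-v}$. Then $vx=c+h(u)$, and $0\le h(z)\le v-z$ on $[u,v]$. Thus
$$h(u)^2=\int_u^v2h(z)\,\frac{1-v}{1-z}\,dz\le2v(1-v)\int_u^v\frac{v-z}{z(1-z)}\,dz.$$
The last integral equals $\mathrm{kl}(v\|u)=c$, which proves (12). ∎

**Proof of Corollary 2.** The first claim is Theorem 1 with $q=1$, followed by the Bretagnolle-Huber inequality. For the remaining term we argue as in [1]. Counting only the successful paths that experience no failure, and using Jensen's inequality,
$$v^{int}\ge\mathbb E[\mathbf 1_G(1-p)^\tau]\ge v(1-p)^m.\qquad∎$$

**Proof of Theorem 2.** Both games have rounds $t=0,\dots,m-1$. They depend on numbers $0<\alpha'_t<\alpha_t\le1$, chosen at the end of the proof, with each $\alpha'_t$ rational. Let $n$ be a common denominator of the $\alpha'_t$, and fix sets $D_t\subset\mathbb Z_n$ of size $n\alpha'_t$.

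In round $t$, agent 1 produces $z_t\in\mathbb Z_n$ and agent 2 produces $y_t\in\mathbb Z_n$. The round is *passed* if $z_t-y_t\in D_t$. Each agent's state records the symbols it has produced and becomes absorbing after $m$ symbols. Joint states that record a failed round form $\mathcal S_A$. Those that record $m$ passed rounds form $\mathcal S_T$.

Let $Q_t$ spread mass $\alpha_t$ uniformly over $D_t$ and mass $1-\alpha_t$ uniformly over its complement. Then $\log n-H(Q_t)=\mathrm{kl}(\alpha_t\|\alpha'_t)$. Put $p_t=\prod_{j<t}\alpha_j$.

*The first game.* The symbols $z_t$ and $y_t$ are the agents' actions at time $t$. If all earlier rounds were passed and $t<m$, the policy draws $y_t$ uniformly and draws $z_t-y_t$ independently from $Q_t$. In every other state it draws independent uniform actions.

In every joint state, each agent's action is uniform. Hence $\gamma_{t,k}=0$ for $k\ge1$. Also $\gamma_{t,0}=2\log n-H(A_t\mid S_t)$, which equals $p_t\,\mathrm{kl}(\alpha_t\|\alpha'_t)$ for $t<m$ and $0$ afterward. The policy succeeds with probability $p_m$, and
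$$C=\sum_{t<m}p_t\,\mathrm{kl}(\alpha_t\|\alpha'_t).\tag{13}$$

During an outage, imaginary play produces independent uniform actions, whatever the imagined states are. Given that the earlier rounds were passed, round $t$ is thus passed with probability $\alpha_t$ if $\lambda_t=1$, and $\alpha'_t$ otherwise. The success probability under independent dropouts is
$$\prod_{t<m}\big((1-q)\alpha_t+q\alpha'_t\big).\tag{14}$$

*The second game.* Time $0$ is an idle step, at which the policy is deterministic and agent 1 leaves a start state. Round $t$ takes place at time $t+1$. Agent 2 has a single action, and its transition into time $t+1$ appends a fresh uniform symbol $y_t$ to its state. The symbol $z_t$ is the action of agent 1 at time $t+1$. If all earlier rounds were passed and $t<m$, the policy draws $z_t-y_t$ from $Q_t$. In all other states after time $0$, the action of agent 1 is uniform.

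Since $y_t$ is fresh, $z_t$ is uniform given $X_{<t+1}$ and $S^1_{t+1}$. The only nonzero terms of $C$ are therefore $\gamma_{t+1,0}=p_t\,\mathrm{kl}(\alpha_t\|\alpha'_t)$ for $t<m$. So (13) holds again, and the policy succeeds with probability $p_m$.

If communication fails in round $t$, then $y_t$ is uniform and independent of everything a fallback rule may use to choose $z_t$. The round is then passed with probability exactly $\alpha'_t$. Thus (14) is the success probability of every fallback rule.

*Choice of parameters.* We first ignore rationality. Let $u=u(v,c)$ and $\rho=(u/v)^{1/m}\in(0,1)$. If $v=1$, take $p_t=1$ for all $t$. If $v<1$, take
$$\kappa=\frac{1-u}{1-v}>1,\qquad p_t=\frac{\kappa-1}{\kappa-\rho^t},$$
which decreases from $p_0=1$ to $p_m=v$. Set $\alpha_t=p_{t+1}/p_t$ and $\alpha'_t=\rho\alpha_t$. Then (14) equals $v(1-q+q\rho)^m=B(v,c,m,q)$.

We claim that (13) equals $c$. For $v=1$, it equals $m\log(1/\rho)=c$.

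For $v<1$, consider the index of the first failed round, with value $m$ if no round fails. By the chain rule, (13) is the divergence between the laws of this index under the pass probabilities $(\alpha_t)$ and $(\alpha'_t)$. The probability of failing within the first $t$ rounds is $1-p_t$ under the former, and
$$1-p_t\rho^t=\kappa(1-p_t)$$
under the latter. Taking differences in $t$, each index below $m$ is exactly $\kappa$ times as likely under the latter law. The index $m$ has probabilities $v$ and $u$, respectively. The divergence is therefore
$$v\log(v/u)-(1-v)\log\kappa=\mathrm{kl}(v\|u)=c.$$

Finally, increase each $\alpha'_t$ by less than $\varepsilon/m$ to a rational number below $\alpha_t$. This leaves $v$ unchanged and does not increase (13). Since all factors of (14) lie in $[0,1]$, it increases (14) by at most $\varepsilon$, for every $q$. ∎

**Proof of Corollary 3.** Write $u=u(v,c)$ and $x=\log(v/u)$. By Theorem 1 and Corollary 1, imaginary play always achieves at least $v^{1-q}u^q$. Theorem 2(b), with $m\to\infty$ and $\varepsilon\to0$, shows that no choice of fallback rules guarantees more.

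The worst-case loss is thus $v(1-e^{-qx})$, which lies between $(1-e^{-1})\min\{v,qvx\}$ and $\min\{v,qvx\}$. The upper bound $\Delta$ follows from (12).

For the lower bound, note that $vx\ge\mathrm{kl}(v\|u)=c$. If $v<1$, then (11) gives $c=\varphi(x)\le vx^2/(2(1-v))$, so $vx\ge\sqrt{2v(1-v)c}$. In all cases,
$$vx\ge\tfrac12\Big(c+\sqrt{2v(1-v)c}\Big).$$
The claim follows because $(1-e^{-1})/2>0.3$. ∎

**Proof of Proposition 1.** By Appendix B, (5) holds with $c=\bar C$. The arithmetic-geometric mean inequality gives $\sqrt{2v(1-v)\bar C}\le\omega\bar C+(1-v)/(2\omega)$. Hence
$$1-v^{int}\le\Big(1+\frac q{2\omega}\Big)(1-v)+q(1+\omega)\bar C=\Big(1+\frac q{2\omega}\Big)\big(1-v+\beta\bar C\big).$$
Adding $\delta l\ge0$ inside the last factor gives the result. ∎

## B Details on the Preprocessed Game

We check that the preprocessing of [1] is compatible with adaptive channels, following the idea in that paper's supplement. Each agent receives an extra action $\epsilon$ that leads to a new absorbing local state. The modified policy has all agents play $\epsilon$ at target states, at states from which no policy can succeed, and at joint states that contain a new state. Elsewhere it equals $\pi$. The target set is unchanged, and so are $v$ and $m$. Extend the channel to the new histories in any $q$-bounded way.

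Couple imaginary play in the two games by using the same random draws until some agent plays $\epsilon$. An agent's imagined teammates play $\epsilon$ only when that agent does, so the two executions agree up to this point. Once an agent has played $\epsilon$, no later joint state is a target state.

Consequently, if the modified team first succeeds at time $n$, no agent played $\epsilon$ before time $n$, and the original team succeeds as well. The original $v^{int}$ is therefore at least that of the preprocessed game. Applying Theorem 1 to the preprocessed game gives $v^{int}\ge B(v,\bar C,m,q)$ for every upper bound $\bar C$ on its total correlation. The proof of Corollary 1 then gives (5) with $c=\bar C$.
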